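# Asymptotic Minimax Theorems for Estimators That Stay in the Model

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $\mathscr C$ be a convex family of continuous distributions on the line, and let the loss be convex and of polynomial growth. An estimator with values in $\mathscr C$ can do as well with $n$ observations, in the asymptotic minimax sense, as the sample distribution function does with $n/2$. This holds also for families, such as the distributions with increasing failure rate, that become convex after a smooth change of scale. If $\mathscr C$ is convex with densities bounded away from $0$ and $\infty$, and the loss is symmetric, the comparison may be made with the best unrestricted estimator. In neither statement can the fraction $1/2$ be increased. In particular, there are convex families in which no estimator with values in the family is asymptotically minimax for the Kolmogorov distance. The method is to transport a normal mixture optimally onto the normal distribution, and to use the displacement as an estimator.

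## 1. Introduction

Dvoretzky, Kiefer and Wolfowitz [7] showed that the sample distribution function (df) is asymptotically minimax (a.m.) when only continuity is assumed. In their later work on concave df's, Kiefer and Wolfowitz [12] had two questions to answer. Does the sample df remain a.m.? And, since it is not concave, is there an a.m. estimator that is? Both answers were affirmative, the second by Marshall's lemma [14].

Millar [15] took up the first question for a general class $\mathscr C$, by reduction to a Gaussian shift. His decision space consists of all continuous df's, so the second question is left aside. It has been studied one class at a time. Wang [20], for increasing failure rate, and Lo [13], for unimodality, found estimators within the class that are a.m. under further restrictions. For convex densities, the analogue of Marshall's lemma in [6] carries a factor 2. For a general class the only bound I know comes from the triangle inequality: a member of $\mathscr C$ nearest to the sample df has at most twice its error. This guarantees the accuracy of a quarter of the sample.

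Call an estimator *proper* if its values lie in $\mathscr C$. This paper determines the worst-case cost of being proper in a convex class. It is a factor $\sqrt2$ in the error, or half of the sample.

* In a Gaussian shift, for every closed convex parameter set and every convex loss, the proper minimax risk is at most the risk of the observation itself with its noise multiplied by $\sqrt2$ (Theorem 3.1).
* For convex losses of polynomial growth, the corresponding asymptotic bound holds in every convex class of continuous df's, and in the classes defined by monotone failure rate (Theorem 4.1). For convex classes with densities bounded above and below, and symmetric loss, it holds relative to the best unrestricted estimator (Theorem 5.1).
* No smaller constant will do (Theorem 7.1). This is so for the Kolmogorov distance in smooth parametric families with compact convex parameter sets. It is so for a standardized Kolmogorov distance in classes where the sample df is a.m.

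Thus the second question of Kiefer and Wolfowitz has a negative answer in general, and the theorems give the sharp substitute.

The idea is as follows. Put a prior on the parameter of a Gaussian shift, and let $S$ be the optimal transport map from the marginal law of the observation $X$ to the law of the noise. Then $X-S(X)$ always falls in the convex hull of the support of the prior. Its fluctuation, and its bias as a function of the random parameter, are each dominated in the convex order by one copy of the noise. The two copies can be taken independent, which gives $\sqrt2$ in place of $2$.

The results have three limitations. The losses are convex, so the indicator losses allowed in [15] are not covered. The estimators come from a minimax theorem, and no algorithm is offered. Finally, I do not know whether a factor larger than 1 is ever needed in a convex class when the loss is the unweighted Kolmogorov distance and the sample df is a.m.

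The main tool is Caffarelli's contraction theorem [4], which Valdimarsson [18] applied to normal mixtures. Proposition 3.3 is known; see Song [17]. Other transport estimators have been studied under squared error in [9, 10, 11]. Bousquet, Kane and Moran [2] found a gap between proper and improper procedures in a different problem, that of selecting among finitely many densities.

## 2. Decision Theoretic Preliminaries

Let $B$ be the space of continuous functions on the line that vanish at $\pm\infty$, with supremum norm $\|\cdot\|$. A *loss* on $B$ is a convex function $l$ such that, for some $c$ and $p$,

$$(2.1)\quad 0\le l(x)\le c(1+\|x\|)^p .$$

Examples are $\|x\|^p$ with $p\ge1$, weighted suprema with bounded weight, and $\int x^2d\nu$ with $\nu$ finite. Convexity and (2.1) imply

$$(2.2)\quad |l(x)-l(y)|\le c'(1+\|x\|+\|y\|)^p\|x-y\|.$$

Estimators may be randomized, and their values are continuous df's. For a nonempty class $\mathscr C$ of continuous df's and $n$ independent observations, put

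$$R_n(\mathscr C,l)=\inf_T\sup_{F\in\mathscr C}E_F\,l\big(\sqrt n(T-F)\big).$$

Let $R_n^*(\mathscr C,l)$ be the same infimum over proper estimators. A sequence of estimators is a.m. if the ratio of its maximum risk to $R_n$ tends to 1.

Let $H(F)$ be the space of $h\in L^2(F)$ with $\int h\,dF=0$. Let $L_F(h)$, $h\in L^2(F)$, be the centered Gaussian process with covariance $\operatorname{Cov}_F(h,h')$. The process $W_F(t)=L_F(1_{(-\infty,t]})$ is distributed as $W^0\circ F$, where $W^0$ is the Brownian bridge. For a subspace $H_0\subset H(F)$, write

$$W_F^{H_0}=E\big[W_F\mid L_F(h),\ h\in H_0\big].$$

By Jensen's inequality, $E\,l(W_F^{H_0})$ increases with $H_0$ and is at most $E\,l(W_F)$. By the martingale theorem, $W_F^{H_0}$ converges in every $L^q$ along increasing sequences of subspaces.

Let $\hat F_n$ be the sample df, made continuous by a change of at most $1/n$. Donsker's theorem for the uniform distribution, the exponential inequality of [7], and (2.2) give

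$$(2.3)\quad \sup_F\big|E_F\,l(\sqrt n(\hat F_n-F))-E\,l(W_F)\big|\to0 .$$

The Hájek–Le Cam bound is needed in the following form; see [15, Sects. 2–5] and [19, Theorem 3.11.5].

**Proposition 2.1.** *Let $l$ be symmetric and $F\in\mathscr C$. Let $H_0\subset H(F)$ be a linear space of bounded functions. Suppose that for each $h\in H_0$ the distribution $(1+n^{-1/2}h)\,dF$ belongs to $\mathscr C$ for all large $n$. Then $\liminf R_n(\mathscr C,l)\ge E\,l(W_F^{H_0})$.*

## 3. Gaussian Experiments

Let $Z,Z'$ denote independent standard normal vectors, $|\cdot|$ the Euclidean norm, and $\bar\Phi$ the standard normal tail. Recall that $\bar\Phi(t+s)\le e^{-st}\bar\Phi(t)$ for $s,t\ge0$. The observation in this section is $X=\theta+Z$ in $R^d$. Call a map of $R^d$ into itself *proximal* if it is 1-Lipschitz and is the gradient of a convex function.

**Theorem 3.1.** *Let $K\subset R^d$ be nonempty, closed and convex, and let $l\ge0$ be a finite convex function on $R^d$. If $K$ is bounded, or if $l(x)\to\infty$ as $|x|\to\infty$, there is a proximal map $\delta:R^d\to K$ such that*

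$$(3.1)\quad \sup_{\theta\in K}E\,l\big(\delta(\theta+Z)-\theta\big)\le E\,l(\sqrt2\,Z).$$

*In the remaining case, (3.1) can be achieved up to any prescribed $\varepsilon>0$.*

*Remark 1.* By Moreau's theorem [16], $\delta$ is a least squares estimator with a convex penalty. A linear change of variables gives (3.1) for normal noise with any nonsingular covariance.

*Remark 2.* The estimator must depend on $l$. One that satisfied (3.1) for all convex $l$ would be unbiased, which is impossible already for $K=[0,1]$.

The proof rests on two propositions.

**Proposition 3.2.** *Let $\theta$ have a finitely supported distribution $\pi$ on a closed convex set $K$, independently of $Z$. There is a proximal map $\delta:R^d\to K$ such that $X-\delta(X)$ is standard normal.*

*Proof.* The theorems of Brenier [3] and Caffarelli [4] give the following (see [5, Theorem 1]). If $e^{-v}$ is a smooth probability density with finite second moment and $\nabla^2v\le I$, there is a convex $\psi$ whose gradient is 1-Lipschitz and carries $e^{-v}$ to the standard normal. For the density of $X$,

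$$v(x)=\tfrac12|x|^2-\log\sum_\theta\pi(\theta)\,e^{\langle\theta,x\rangle-|\theta|^2/2}+\text{const}.$$

The logarithm is convex in $x$, so $\nabla^2v\le I$. Put $S=\nabla\psi$ and $\delta(x)=x-S(x)$.

Since $S$ is 1-Lipschitz, $\frac12|\cdot|^2-\psi$ is convex, and its gradient is $\delta$. For the same reason $\zeta=\psi^*-\frac12|\cdot|^2$ is convex, where $\psi^*$ is the conjugate of $\psi$. From $x\in\partial\psi^*(S(x))$ we obtain

$$(3.2)\quad \delta(x)\in\partial\zeta(S(x)).$$

Monotonicity of $\partial\zeta$ gives $\langle\delta(x)-\delta(x'),S(x)-S(x')\rangle\ge0$, and hence $|\delta(x)-\delta(x')|\le|x-x'|$. Thus $\delta$ is proximal. The set where $\zeta$ is finite is convex and contains the range of $S$. It therefore has full normal measure, and is all of $R^d$.

Suppose that $\delta(x_0)\notin K$. There are then a unit vector $e$ and numbers $\kappa$ and $\alpha>0$ such that $\langle\cdot,e\rangle\le\kappa$ on $K$, while $\langle\delta(x_0),e\rangle>\kappa+\alpha$. For $w\perp e$, the convex function $t\mapsto\zeta(w+te)$ lies, by (3.2), above a line of slope $\langle\delta(x_0),e\rangle$. Its left derivative thus exceeds $\kappa+\alpha$ for all large $t$. Let $Q_t$ be the set of $w$ for which this happens at $t$. These sets increase to $e^\perp$.

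Write $S(X)=G'+Ge$ with $G'\perp e$. Then $G'$ and $G$ are independent normal variables, and $P(G'\in Q_t)\ge\frac12$ for large $t$. If $G'\in Q_t$ and $G>t$, then (3.2) gives $\langle\delta(X),e\rangle>\kappa+\alpha$, and so $\langle X,e\rangle>t+\kappa+\alpha$. On the other hand, $\langle X,e\rangle\le\kappa+\langle Z,e\rangle$. For large $t$, therefore,

$$\tfrac12\bar\Phi(t)\le P\big(\langle X,e\rangle>t+\kappa+\alpha\big)\le\bar\Phi(t+\alpha)\le e^{-\alpha t}\bar\Phi(t),$$

which is absurd. QED

**Proposition 3.3.** *If $f:R^d\to R^d$ is 1-Lipschitz and $l\ge0$ is convex, then $E\,l(f(Z)-Ef(Z))\le E\,l(Z)$.*

This follows from [17, Lemma 2.4]. The appendix gives the short argument.

*Proof of Theorem 3.1.* First let $K$ be compact. Fix a finitely supported prior $\pi$ on $K$, and take $\delta$ and $S$ from Proposition 3.2. For fixed $\theta$, the error

$$\delta(\theta+Z)-\theta=Z-S(\theta+Z)$$

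is a 1-Lipschitz function of $Z$. Its mean is $-b(\theta)$, where $b(\theta)=E\,S(\theta+Z)$. Proposition 3.3, applied to $l(\cdot-b(\theta))$, gives

$$E\,l\big(\delta(\theta+Z)-\theta\big)\le E\,l\big(Z'-b(\theta)\big).$$

Now let $\theta$ have distribution $\pi$, with $Z'$ independent of $(\theta,Z)$. Then $b(\theta)=E[S(X)\mid\theta]$. By Jensen's inequality, the Bayes risk of $\delta$ is at most

$$(3.3)\quad E\,l\big(Z'-S(X)\big)=E\,l(\sqrt2\,Z),$$

since $S(X)$ is standard normal and independent of $Z'$.

The proximal maps into $K$ form a convex set, which is compact for locally uniform convergence. The Bayes risk is convex and continuous in the map, and affine in $\pi$. Fan's minimax theorem [8] therefore permits the minimum over maps to be interchanged with the supremum over finitely supported priors. This proves (3.1).

Next let $K$ be unbounded and $l(x)\to\infty$. We may assume that the right side of (3.1) is finite. Fix $\theta_0\in K$, and let $\delta_j$ be the estimator just found for $K\cap\{|\theta-\theta_0|\le j\}$. The risks at $\theta_0$ are bounded and the $\delta_j$ are 1-Lipschitz, so the points $\delta_j(\theta_0)$ are bounded. A subsequence converges locally uniformly, and Fatou's lemma gives (3.1) for the limit. In the remaining case, add a small multiple of $|x|$ to $l(x)$. QED

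## 4. Proper Estimators in a Convex Class

Let $\varphi$ be a real function on $(0,1)$ with a continuous positive derivative. Say that $\mathscr C$ is *convex on the scale* $\varphi$ if, for any $G_1,\dots,G_q\in\mathscr C$ and probability weights $w_i$, some $G\in\mathscr C$ satisfies

$$(4.1)\quad \min_iG_i\le G\le\max_iG_i,\qquad \varphi(G(t))=\sum_iw_i\,\varphi(G_i(t)).$$

The equation is required only at points where all the $G_i(t)$ lie in $(0,1)$. A convex class has this property with $\varphi(u)=u$.

**Theorem 4.1.** *If $\mathscr C$ is convex on some scale, and $l$ is a convex loss satisfying (2.1), then*

$$(4.2)\quad \limsup_nR_n^*(\mathscr C,l)\le\sup_{F\in\mathscr C}E\,l(\sqrt2\,W_F)=\lim_n\sup_{F\in\mathscr C}E_F\,l\big(\sqrt n(\hat F_{[n/2]}-F)\big).$$

No smoothness, domination or compactness of $\mathscr C$ is assumed. The equality in (4.2) follows from (2.3). The inequality is the case $r=0$ of the next result, which also allows linear constraints to be exploited.

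Let $g=(g_1,\dots,g_r)$ be Borel functions such that

(4.3a) $\int g\,dF=0$ for every $F\in\mathscr C$;

(4.3b) $|g|^2$ is uniformly integrable over $\mathscr C$, and the matrices $\Gamma_F=\int gg^{\mathsf T}dF$ are bounded below by a fixed positive multiple of $I$.

Define

$$c_F(t)=\Gamma_F^{-1}\int_{-\infty}^tg\,dF,\qquad W_{F,g}(t)=W_F(t)-\langle c_F(t),L_F(g)\rangle .$$

Thus $W_{F,g}=W_F^{H_0}$, where $H_0$ is the orthogonal complement of $g_1,\dots,g_r$ in $H(F)$.

**Proposition 4.2.** *Under the hypotheses of Theorem 4.1 and (4.3),*
$$\limsup_nR_n^*(\mathscr C,l)\le\sup_{F\in\mathscr C}E\,l(\sqrt2\,W_{F,g}).$$

*Remark.* If $l(x)=\int x^2d\nu$, the factor $\sqrt2$ may be omitted. In Step 3 below, use the nearest point of $K$ for the quadratic form $\lambda$ in place of Theorem 3.1. This projection does not increase the loss.

*Proof.* Fix $\eta\in(0,\frac12)$ and $\tau>0$, and put $s=(1-2\eta)^{-1/2}$. Divide the sample into two batches of size $m=[\eta n]$ and a third of size $N=n-2m$. Constants $M,\varepsilon,k,\sigma$ will be chosen in that order, independently of $n$ and $F$. All terms $o(1)$ are uniform in $F\in\mathscr C$.

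*Step 1. Localization.* Fix a sequence that is uniformly dense among the continuous df's. Let $\tilde F$ be its first member within $1/m$ of the empirical step function of the first batch, and put $U=\sqrt n\|\tilde F-F\|$. By the inequality of [7], $U$ has a subgaussian tail, uniformly in $F$ and in large $n$. Choose $M$ so that

$$(4.4)\quad E\big[c(M+2+2U)^p;\ U>M\big]\le\tau .$$

Choose $\varepsilon$ so that $l$ varies by at most $\tau$ between points at distance at most $5\varepsilon$ in the ball of radius $2M$.

The points $t_j=\tilde F^{-1}(j/k)$, $0<j<k$, cut the line into $k$ closed cells. For $x\in B$, let $x^\#=(x(t_j))_j$, and let $\omega(x)$ be the largest oscillation of $x$ over a cell. For $y\in R^{k-1}$, let $Jy=\bar y\circ\tilde F$, where $\bar y$ is the polygon through $(0,0)$, the points $(j/k,y_j)$, and $(1,0)$. Then

$$(4.5)\quad \|Jy\|=|y|_\infty,\qquad \|x-Jx^\#\|\le\omega(x).$$

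Define

$$\mathscr C_1=\{G\in\mathscr C:\ \sqrt n\|G-\tilde F\|\le M,\ \ \omega(\sqrt n(G-\tilde F))\le\varepsilon\}.$$

If $U\le M$ and $n$ is large, every cell has $F$-probability at most $2/k$. By asymptotic equicontinuity of the uniform empirical process, we can therefore take $k$ so large that, for large $n$,

$$(4.6)\quad c(3M+2)^p\,P_F(U\le M,\ F\notin\mathscr C_1)\le\tau .$$

Consider any fixed grid whose cells have $F$-probability at most $2/k$. By Jensen's inequality, the moments of $\omega(W_{F,g})$ are bounded by those of the modulus of continuity of $W^0$ at $2/k$. Likewise, the moments of $\|W_{F,g}\|$ are bounded by those of $\|W^0\|$. In view of (2.2) and (4.5), we may enlarge $k$, and then choose $\sigma>0$, so that for every such grid

$$(4.7)\quad E\,l\big(\sqrt2\,J(sW_{F,g}^\#+\sigma Z')\big)\le E\,l(\sqrt2\,sW_{F,g})+\tau .$$

Here $Z'$ is an independent standard normal vector in $R^{k-1}$.

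*Step 2. An almost normal statistic.* Let $\Sigma_F$ be the covariance of $W_{F,g}^\#$. Both $\Sigma_F$ and the vectors $c_F(t_j)$ are uniformly continuous functions of the first two moments of $g$ and of the indicators $1_{(-\infty,t_j]}$. By (4.3b), the weak law of large numbers applies uniformly. The second batch thus gives estimates $\hat\Sigma\ge0$ and $\hat c_j$, which we may take to have rational entries. Their errors are $o(1)$ on an event $\Omega_n$ of probability $1-o(1)$.

Summing over the third batch, and using auxiliary randomization $Z'$, set

$$Y_j=\sqrt n\Big\{\frac1N\sum_i\big(1[X_i\le t_j]-\langle\hat c_j,g(X_i)\rangle\big)-\tilde F(t_j)\Big\}+\sigma Z_j' .$$

Condition on the first two batches. By (4.3a), $Y$ has mean $\theta=\sqrt n(F-\tilde F)^\#$. On $\Omega_n$,

$$(4.8)\quad \text{the law of }Y\text{ is within }o(1)\text{ of }N(\theta,\ s^2\hat\Sigma+\sigma^2I)\text{ in total variation.}$$

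To see this, take any sequence of df's and of outcomes in $\Omega_n$, and pass to a subsequence along which $\Sigma_F$ converges, say to $\Sigma$. Lindeberg's condition holds by (4.3b), so $Y-\theta-\sigma Z'$ converges weakly to $N(0,s^2\Sigma)$. Adding $\sigma Z'$ makes the densities converge pointwise, and Scheffé's lemma gives (4.8).

*Step 3. The estimator.* If $\mathscr C_1$ is empty, let $T$ be a member of $\mathscr C$ whose distance from $\tilde F$ is within $n^{-1/2}$ of the infimum.

Otherwise, let $K$ be the closed convex hull of the vectors $\sqrt n(G-\tilde F)^\#$, $G\in\mathscr C_1$. It lies in $[-M,M]^{k-1}$. Apply Theorem 3.1 to $K$, the loss $\lambda=l\circ J$, and the covariance $s^2\hat\Sigma+\sigma^2I$, and call the resulting map $\delta$.

Choose a finite $\varepsilon$-net of $K$, for $|\cdot|_\infty$, made up of points

$$\sqrt n(\bar G-\tilde F)^\#,\qquad \bar G=\sum_i w_iG_i,\quad G_i\in\mathscr C_1 .$$

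To each point attach a $G\in\mathscr C$ satisfying (4.1). Let $T$ be the df attached to the first point of the net within $\varepsilon$ of $\delta(Y)$. Then $T$ is proper. It is measurable, because all choices were made for countably many values of $(\tilde F,\hat c,\hat\Sigma)$.

For large $n$ we have $\sqrt n\|G-\bar G\|\le2\varepsilon$. Indeed, on the two end cells every $G_i$ is within $\varepsilon/\sqrt n$ of $\tilde F$, and hence so are $G$ and $\bar G$. On the other cells, $1/k\le\tilde F\le1-1/k$, and $G$ and the $G_i$ are within $M/\sqrt n$ of $\tilde F$. There a first order expansion of $\varphi$ in (4.1) gives $G-\bar G=o(n^{-1/2})$ uniformly. Since $\omega(\sqrt n(\bar G-\tilde F))\le\varepsilon$, it follows from (4.5) that

$$(4.9)\quad \|\sqrt n(T-\tilde F)-J\delta(Y)\|\le4\varepsilon,\qquad \sqrt n\|T-\tilde F\|\le M .$$

*Step 4. The risk.* In all cases $\sqrt n\|T-F\|\le M+1+2U$. By (4.4) and (4.6), the complement of $\Omega_n\cap\{F\in\mathscr C_1\}$ contributes at most $2\tau+o(1)$ to the risk.

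On that event itself, $\theta\in K$. By (4.5) and (4.9), the functions $\sqrt n(T-F)$ and $J(\delta(Y)-\theta)$ are within $5\varepsilon$ of each other, and both have norm at most $2M$. So the loss is at most $\lambda(\delta(Y)-\theta)+\tau$. As $\lambda\le c(1+2M)^p$ on $K-K$, (4.8) and (3.1) bound the conditional risk by

$$E\,\lambda\big(\sqrt2\,(s\hat\Sigma^{1/2}Z+\sigma Z')\big)+\tau+o(1).$$

Replacing $\hat\Sigma$ by $\Sigma_F$ changes this by $o(1)$, and (4.7) then applies. Altogether,

$$\limsup_nR_n^*(\mathscr C,l)\le\sup_{F\in\mathscr C}E\,l(\sqrt2\,sW_{F,g})+4\tau .$$

Let $\tau\to0$ and $\eta\to0$, using (2.2). QED

## 5. Comparison with the Best Unrestricted Estimator

When $\mathscr C$ is small, the sample df is too weak a competitor. The next result compares proper estimators with all others.

**Theorem 5.1.** *Let $\mathscr C$ be convex. Suppose that its members have densities between $1/b$ and $b$ with respect to a fixed continuous probability $\mu$. If $l$ is a symmetric convex loss satisfying (2.1), then*

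$$(5.1)\quad \limsup_nR_n^*(\mathscr C,l)\le\liminf_nR_n\big(\mathscr C,\,l(\sqrt2\,\cdot)\big).$$

*In particular, if $l$ is a seminorm, then $\limsup R_n^*\le\sqrt2\,\liminf R_n$.*

*Proof.* Identify each df $F$ with its density $f\in L^2(\mu)$. The closure $\bar{\mathscr C}$ of $\mathscr C$ is bounded and convex, so it is compact and metrizable in the weak topology. Let $V$ be the closed span of $\mathscr C-\mathscr C$, and let

$$\mathcal N=\Big\{g\in L^2(\mu):\ \int g\,dF=0\text{ for all }F\in\mathscr C\Big\}.$$

Then $V^\perp$ is spanned by $\mathcal N$ and the constants. Consequently, for $F\in\bar{\mathscr C}$, the orthogonal complement of $\mathcal N$ in $H(F)$ is $V/f=\{u/f:u\in V\}$.

Take an orthonormal basis $g_1,g_2,\dots$ of $\mathcal N$. Each initial segment $g=(g_1,\dots,g_r)$ satisfies (4.3). Put $\rho_r(F)=E\,l(\sqrt2\,W_{F,g})$, keeping $\rho_r$ fixed once the basis is exhausted. As $r$ increases, $\rho_r(F)$ decreases to

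$$\rho(F)=E\,l(\sqrt2\,W_F^{V/f}).$$

Each $\rho_r$ is weakly continuous on $\bar{\mathscr C}$ (Sect. 8). For a decreasing sequence of continuous functions on a compact set, the maxima decrease to the maximum of the limit. Proposition 4.2 therefore gives

$$\limsup_nR_n^*(\mathscr C,l)\le\max_{F\in\bar{\mathscr C}}\rho(F).$$

It remains to show that the right side of (5.1) is at least $\rho(F)$ for each $F\in\bar{\mathscr C}$. Choose densities $f_1,f_2,\dots$ dense in $\mathscr C$, and let $V_q$ be spanned by the differences of $f_1,\dots,f_q$. For $f'\in\mathscr C$ and $0<\alpha<1$, put

$$f''=(1-\alpha)f'+\frac\alpha q\sum_{i\le q}f_i .$$

For every $u\in V_q$, the density $f''+n^{-1/2}u$ lies in $\mathscr C$ when $n$ is large. By Proposition 2.1, the right side of (5.1) is at least $E\,l(\sqrt2\,W_{F''}^{V_q/f''})$.

If $(u_i)$ is a basis of $V_q$, this process is $\sum_iY_i\int_{-\infty}^tu_i\,d\mu$, where $Y$ is centered normal with covariance the inverse of $\big(\int u_iu_j/f''\,d\mu\big)$. This matrix is continuous in $f''$ for the norm of $L^2(\mu)$. Let $f'\to f$ and $\alpha\to0$, and then let $q\to\infty$. The lower bound tends to $\rho(F)$. QED

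## 6. Examples

### 6a. Mixtures and Decreasing Densities

Theorem 4.1 applies to the mixtures of any family of continuous distributions. It covers the decreasing, the convex decreasing, and the completely monotone densities on $[0,\infty)$, and the normal location mixtures. For decreasing densities and Kolmogorov loss, Marshall's lemma gives the better factor 1.

### 6b. Monotone Failure Rate

A continuous df on $[0,\infty)$ has increasing failure rate (IFR) if $-\log(1-F)$ is convex, and decreasing failure rate (DFR) if it is concave. Both classes are convex on the scale $\varphi(u)=-\log(1-u)$: in (4.1), take $1-G=\prod(1-G_i)^{w_i}$. The same is true when $-\log(1-F)$ is required to be star-shaped, or superadditive.

**Proposition 6.1.** *For the whole IFR class, or the whole DFR class, and $l(x)=\|x\|$,*

$$\sqrt{\pi/2}\,\log2\le\liminf R_n^*\le\limsup R_n^*\le\sqrt\pi\,\log2 .$$

*For $l(x)=\int x^2d\nu$, there are proper estimators whose limiting maximum risk is at most that of the sample df.*

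*Proof.* The mean of $\|W^0\|$ is $\sqrt{\pi/2}\,\log2$. The lower bound is Millar's [15, Propositions 6.2 and 6.3]. The rest follows from Theorem 4.1 and the remark after Proposition 4.2. QED

### 6c. Transformations of a Given Distribution

Let $G_0$ be supported on an interval, with a continuous positive density in its interior. Let $\mathscr D$ be a convex set of maps $\gamma$ such that each $G_0\circ\gamma$ is a continuous df. The class of these df's is convex on the scale $G_0^{-1}$. This includes the convex and star orderings of [15, Sect. 6d].

### 6d. Symmetric Densities

Consider any convex class of symmetric densities on $[0,1]$ with values between $1/b$ and $b$. The class may carry smoothness or shape restrictions as well. Theorem 5.1 compares proper estimators with estimators that make full use of the symmetry. It needs no continuous projection of the kind assumed in [15, Proposition 5.2].

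## 7. Necessity of the Factor $\sqrt2$

**Theorem 7.1.** *Let $\beta>0$. In each of the following two settings there is a convex class $\mathscr C$ of densities on $[0,1]$, with values between $\frac12$ and $\frac32$, such that*

$$(7.1)\quad \liminf_nR_n^*(\mathscr C,l)>(\sqrt2-\beta)\,\limsup_nR_n(\mathscr C,l).$$

*(a) The loss is $l(x)=\|x\|$, and $\mathscr C$ is a finite dimensional polytope of step densities.*

*(b) The loss is $l(x)=\sup_{a\le t\le1}|x(t)|/\sqrt t$ for a suitable $a>0$, and the sample df is a.m. in $\mathscr C$.*

The weight in (b) is a one-sided form of that of Anderson and Darling [1]. Both parts come from one Gaussian example. Let $D=d^2+1$, and label the coordinates of $R^D$ by $0$ and by the pairs $(i,j)$ with $1\le i,j\le d$. Define the convex cone

$$K_d=\Big\{\theta:\ \theta_{ij}\ge0\text{ for all }i,j,\quad \sum_j\theta_{ij}\le\theta_0\text{ for all }i\Big\}.$$

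It has interior points.

**Proposition 7.2.** *Given $\beta>0$, for all large $d$ there are a finitely supported prior on $K_d$ and a number $A$ with the following property. Let $X$ be $N(\theta,\Sigma)$, where $\Sigma-I$ has Hilbert–Schmidt norm at most $1/D$. Then every estimator $\delta$ with values in $K_d$ satisfies*

$$E\min\{|\delta-\theta|_\infty,A\}\ge(\sqrt2-\beta)\sqrt{2\log D}.$$

*Proof.* Fix $\varepsilon\in(0,1)$ and an integer $k>2e$. Define $y$ by $\bar\Phi(y)=1/d$, so that $y\sim\sqrt{2\log d}$, and put $A=(2-\varepsilon)y$. By Pinsker's inequality, $N(\theta,\Sigma)$ is within $1/D$ of $N(\theta,I)$ in total variation. Since $A/D\to0$, we may assume $\Sigma=I$.

Under the prior, $\theta_0=A$. Independently in each row $i$, one uniformly chosen entry $\theta_{i,J_i}$ equals $A$, and the others vanish. The posterior probability that $J_i=j$ is proportional to $\exp(AX_{ij})$.

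Call row $i$ *ambiguous* if none of its observations exceeds $y+1/A$, and at least $k$ of them exceed $y$. In an ambiguous row, every value of $J_i$ has posterior probability at most $e/k$.

A standard normal variable falls in $(y,y+1/A]$ with probability at least $(1-e^{-1/2})/d$. A row is ambiguous if exactly $k$ of its null entries fall in this interval, and all its other entries are at most $y$. This has probability at least

$$\bar\Phi\big((1-\varepsilon)y\big)\binom{d-1}{k}\Big(\frac{1-e^{-1/2}}d\Big)^k\Big(1-\frac1d\Big)^d=d^{-(1-\varepsilon)^2+o(1)}.$$

There are $d$ independent rows, so with probability tending to 1 some row $i$ is ambiguous.

Condition on such an $X$, and on the value $\delta\in K_d$ of the estimator. If $\delta_0>2A$, the truncated loss equals $A$. Otherwise $\sum_j\delta_{ij}\le2A$, so the posterior mean of $\delta_{i,J_i}$ is at most $2Ae/k$. The truncated loss is at least $A-\delta_{i,J_i}$. In either case the posterior risk is at least $A(1-2e/k)$.

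Finally, $A\sim(2-\varepsilon)2^{-1/2}\sqrt{2\log D}$. Take $\varepsilon$ small and $k$ large. QED

*Proof of Theorem 7.1.* Let $\xi:[0,1]\to R^D$ be bounded. Suppose that under the uniform distribution it has mean zero and a covariance $\Sigma$ as in Proposition 7.2. The df $F_{n,\theta}$ with density $1+n^{-1/2}\langle\Sigma^{-1}\theta,\xi\rangle$ has $\int\xi\,dF_{n,\theta}=n^{-1/2}\theta$.

For $\theta$ in the support of the prior, the likelihood ratios of samples of size $n$ from these df's converge jointly to those of $N(\theta,\Sigma)$. Hence the Bayes risks for a bounded loss converge; see [15, (8.3)–(8.4)].

Suppose that $\mathscr C$ contains these $F_{n,\theta}$ for large $n$, and that $\int\xi\,dG\in K_d$ for all $G\in\mathscr C$. A proper estimator $T$ then yields the $K_d$-valued estimator $\sqrt n\int\xi\,dT$ of $\theta$. Therefore

$$(7.2)\quad \liminf_n\ \inf_{T\text{ proper}}\ \sup_{F\in\mathscr C}E_F\,\sqrt n\,\Big|\int\xi\,d(T-F)\Big|_\infty\ge(\sqrt2-\beta)\sqrt{2\log D}.$$

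(a) Cut $[0,1]$ into $D$ equal intervals. Let $\xi_j$ be $\sqrt D$ on the left half of the $j$th interval, $-\sqrt D$ on its right half, and zero elsewhere. Then $\Sigma=I$. Let $F_\theta$ have density $1+\langle\theta,\xi\rangle$, and take

$$\mathscr C=\{F_\theta:\ \theta\in K_d,\ |\theta|_\infty\le1/(2\sqrt D)\}.$$

Since $\|F_\theta-F_{\theta'}\|=|\theta-\theta'|_\infty/(2\sqrt D)$, (7.2) gives

$$\liminf R_n^*\ge(\sqrt2-\beta)\sqrt{2\log D}\big/(2\sqrt D).$$

Under $F_\theta$, the vector $\xi$ has mean $\theta$ and covariance $I-\theta\theta^{\mathsf T}$. Estimate $\theta$ by the sample mean of $\xi$, with each coordinate truncated at $\pm1/(2\sqrt D)$, and use the corresponding df. The central limit theorem applies uniformly in $\theta$, with convergence of moments. Thus

$$\limsup R_n\le E|Z|_\infty\big/(2\sqrt D)\le\sqrt{2\log2D}\big/(2\sqrt D).$$

Since $d$ is as large as we please and $\beta$ is arbitrary, (7.1) follows.

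(b) Put $t_j=D^{-4j}$ for $1\le j\le D$, and set $a=t_D$ and $\xi_j=(1_{[0,t_j]}-t_j)/\sqrt{t_j}$. For $i\le j$ we have $\Sigma_{ij}=(1-t_i)\sqrt{t_j/t_i}$. Every entry of $\Sigma-I$ is thus at most $D^{-2}$ in absolute value, as required. Assuming $\beta<\frac12$, let

$$\mathscr C=\Big\{F:\ \tfrac12\le f\le1+\beta\text{ on }[0,1],\quad \int\xi\,dF\in K_d\Big\}.$$

Since $l(T-F)\ge|\int\xi\,d(T-F)|_\infty$, the right side of (7.2) is a lower bound for $\liminf R_n^*$.

The cone has interior points, so some $F_0\in\mathscr C$ has $\int\xi\,dF_0$ in its interior and a density bounded away from both $\frac12$ and $1+\beta$. The same is true of $(1-\alpha)F+\alpha F_0$, for any $F\in\mathscr C$ and $0<\alpha<1$. At such a point, Proposition 2.1 applies with $H_0$ consisting of all bounded functions of mean zero. Let $\alpha\to0$ and use (2.3). It follows that the sample df is a.m., and that $R_n\to\sup_{\mathscr C}E\,l(W_F)$.

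For $F\in\mathscr C$ we have $t/2\le F(t)\le(1+\beta)t$ on $[0,1]$, and so

$$E\,l(W_F)\le\sqrt{1+\beta}\ E\sup_{a/2\le u\le1}|W^0(u)|/\sqrt u .$$

Cover $[a/2,1]$ by $q\le4D\log D+2$ intervals whose endpoints have ratio at most $e$. On each of them the supremum has mean bounded by an absolute constant, by Brownian scaling. The process $W^0(u)/\sqrt u$ has variance at most 1. Gaussian concentration therefore bounds the last expectation by

$$\text{const}+\sqrt{2\log q}=(1+o(1))\sqrt{2\log D}.$$

Again (7.1) follows, since $\beta$ is arbitrary. QED

*Remark.* Convexity cannot be dropped from Theorem 3.1. For general closed parameter sets and norm losses, the factor 2 of the triangle inequality is best possible. Put the uniform prior on $K=\{-A,A\}^d$, with $A=(1-\varepsilon)\sqrt{2\log d}$. The number of coordinates with $|X_i|\le1/A$ tends to infinity in probability. In these coordinates the signs are independent a posteriori, with odds between $e^{-2}$ and $e^2$. Every $K$-valued estimator thus has $|\delta-\theta|_\infty=2A$ with probability tending to 1, whereas $E|Z|_\infty\le\sqrt{2\log2d}$.

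## 8. Appendix

(a) *Proof of Proposition 3.3.* Let $\xi_t$ and $\xi_t'$ be independent standard Brownian motions in $R^d$. Let $A_t$ be the Jacobian at $\xi_t$ of the map $x\mapsto Ef(x+\sqrt{1-t}\,Z)$. This map is smooth for $t<1$ and is 1-Lipschitz, so $A_tA_t^{\mathsf T}\le I$. By Itô's formula,

$$f(\xi_1)-Ef(\xi_1)=\int_0^1A_t\,d\xi_t .$$

By Lévy's characterization of Brownian motion, the vector

$$\int_0^1A_t\,d\xi_t+\int_0^1(I-A_tA_t^{\mathsf T})^{1/2}d\xi_t'$$

is standard normal. Its conditional expectation given the path $\xi$ is the first integral. Apply Jensen's inequality. QED

(b) *Continuity of $\rho_r$.* Let $f_i\to f$ weakly in $\bar{\mathscr C}$. Since the densities are bounded by $b$, we also have $\int uf_i\,d\mu\to\int uf\,d\mu$ for every $u\in L^1(\mu)$. Hence $\Gamma_{F_i}\to\Gamma_F$, and $F_i\to F$ and $c_{F_i}\to c_F$ pointwise. These functions are equicontinuous as functions of $\mu(-\infty,t]$, so the convergence is uniform.

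It follows that $W_{F_i}$ and $\langle c_{F_i},L_{F_i}(g)\rangle$ are tight in $B$, and so is their difference $W_{F_i,g}$. Its covariance converges to that of $W_{F,g}$. Thus $W_{F_i,g}$ converges in law to $W_{F,g}$. The moments of its norm are bounded by those of $\|W^0\|$, and (2.1) and (2.2) give $\rho_r(F_i)\to\rho_r(F)$. QED
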